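# Modified Retrace with the Least Possible Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified Retrace (MRetrace) converges off-policy for all full-rank linear features. However, it evaluates the target policy under a reduced discount, so it is biased even with a lookup table. We determine how much of this bias is unavoidable. Let $\kappa$ bound the second moment of the importance ratio, and suppose $\gamma^2\kappa>1$. We introduce Laguerre MRetrace, which updates $K$ weight vectors with one step size. It converges with probability one on every problem, from independent transitions or from a single trajectory. Its bias is at most $\sqrt{4K+2}\,q^K/(1-\gamma)$, where
$$q=\frac{\gamma\sqrt\kappa-1}{\sqrt\kappa-\gamma}<\gamma .$$
This improves exponentially on the order $\gamma^K$ of fixed-horizon and chained TD. We then prove that the order $\sqrt K q^K$ is optimal among all linear one-step algorithms whose expected update always has a unique fixed point. This class allows gradient corrections, regularization and target networks. For every $K$, the least bias equals the value of a scalar approximation problem, and an algorithm without gradient corrections attains it.

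## 1 THE PRICE OF A POSITIVE DEFINITE MATRIX

A linear temporal difference (TD) algorithm has an expected update of the form $\mathbf b-\mathbf A\theta$. If the key matrix $\mathbf A$ is positive definite (p.d.) in some coordinates, the iterates converge to a unique point. The key matrix $\mathbf A_{\rm off}$ of off-policy TD can be indefinite or singular. Near a singularity, the TD fixed point can be arbitrarily poor [Kolter, 2011]. See Perdomo et al. [2022] and Amortila et al. [2023] for the statistical consequences.

One family of remedies keeps this fixed point. GTD, GTD2 and TDC [Sutton et al., 2008, 2009], and recent mirror-prox variants [Chen et al., 2026], converge to it provided that $\mathbf A_{\rm off}$ is nonsingular. Other guarantees restrict the dynamics [Overmars et al., 2025] or use many consecutive transitions [Sutton et al., 2016, Lim and Lee, 2025].

A second family moves the fixed point to obtain a guarantee on every problem. It includes residual algorithms [Baird, 1995] and regularized algorithms [Diddigi et al., 2020, Zhang et al., 2021]. Manek and Kolter [2022] study the bias that regularization causes. MRetrace [Chen et al., 2023] divides the discount at each state by the largest importance ratio there. Theorem 4.5 of that paper proves its convergence from independent transitions. TD-MRetrace adds a second weight vector as a correction, without a bound on the remaining bias.

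The closest methods with adjustable bias are fixed-horizon TD [De Asis et al., 2020] and chained TD [Schmitt et al., 2022]. With $K$ weight vectors, both have bias of order $\gamma^K$. We know of no better order for an algorithm with the guarantee of MRetrace, and of no general lower bound.

Table 1: One-step algorithms when $\gamma^2\kappa>1$. Bias is defined in Section 2.2.

| Name | weight vectors | fixed point always unique | worst-case bias |
|---|---|---|---|
| Off-policy TD | 1 | no | $0$ |
| GTD, GTD2, TDC | 2 | no | $0$ |
| MRetrace | 1 | yes | at least $\frac1{1-\gamma}-\frac1{1-\gamma/\kappa}$ |
| Fixed-horizon TD, chained TD | $K$ | yes | $\Theta(\gamma^K)$ |
| **Laguerre MRetrace** | $K$ | yes | $\Theta(\sqrt K q^K)$ |
| **Any linear one-step algorithm** | $K$ | required | $\Omega(\sqrt K q^K)$ |

**Our contributions:** We extend the convergence theorem of MRetrace to stacks of $K$ learners (Theorem 4.4), and give a stack whose bias has order $\sqrt Kq^K$ (Theorem 4.5). Our main result is that this order cannot be improved, even with gradient corrections (Theorems 5.1 and 5.4).

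Several ingredients are classical. Romoff et al. [2019] and Tang et al. [2021] expand value functions across discounts. Laguerre filters and approximation with prescribed poles go back to Walsh [1935] and are standard in system identification [Wahlberg, 1991]. The zero count in Section 5.1 is the Wiener–Hopf argument for Toeplitz systems [Böttcher and Silbermann, 1999]. The $\sqrt K$ growth of the coefficient sums of powers of a disc automorphism is studied by Girard [1973].

Section 2 defines the problem and Section 3 derives the algorithm. Section 4 proves convergence and the bias bound. Section 5 proves optimality.

## 2 NOTATION AND BACKGROUND

Fix $\gamma\in(0,1)$ and $\kappa\ge1$. A *problem* consists of a finite MDP $\langle S,A,R,T,\gamma\rangle$, a target policy $\pi$, a behavior policy $\mu$, and a feature matrix $\Phi$ with rows $\phi(s)^\top$, where $\phi(s)\in\mathbb R^m$. We require that:

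- the behavior chain is irreducible and aperiodic, with stationary distribution $d$;
- $\Phi$ has full column rank;
- $\mu(a|s)>0$ whenever $\pi(a|s)>0$, and the ratio $\rho=\pi(a|s)/\mu(a|s)$ satisfies $\kappa(s)\doteq\mathbb E_\mu[\rho^2\mid s]\le\kappa$ for every $s$.

Every finite problem covered by Chen et al. [2023] meets these requirements for some $\kappa$. If $\pi$ is deterministic and $\mu$ takes its action with probability at least $p$, we may take $\kappa=1/p$.

Let $\mathbf P_\pi$ and $r_\pi$ be the transition matrix and expected reward under $\pi$. Then $V^\pi=(\mathbf I-\gamma\mathbf P_\pi)^{-1}r_\pi$. With $\mathbf D=\mathrm{diag}(d)$, put
$$\mathbf C=\Phi^\top\mathbf D\Phi,\quad \mathbf B=\Phi^\top\mathbf D\mathbf P_\pi\Phi,\quad \mathbf b_\pi=\Phi^\top\mathbf Dr_\pi,\quad \Pi=\Phi\mathbf C^{-1}\Phi^\top\mathbf D .$$
Thus $\mathbf A_{\rm off}=\mathbf C-\gamma\mathbf B$. A transition is written $(s_t,a_t,r_{t+1},s_t')$, with $\phi_t=\phi(s_t)$ and $\phi'_t=\phi(s'_t)$. Expectations refer to a stationary transition under $\mu$. The standard unit vectors are $e_i$, and $\otimes$ is the Kronecker product.

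If $\gamma^2\kappa\le1$, Theorem 4.4 applies to off-policy TD itself and no modification is needed. Outside Lemma 4.3 and Theorem 4.4, we therefore assume $\gamma^2\kappa>1$ and set
$$x=\kappa^{-1/2}\in(0,\gamma),\qquad q=\frac{\gamma-x}{1-\gamma x}\in(0,\gamma). \tag{1}$$

### 2.1 2-STATE COUNTEREXAMPLE

Consider the $\theta\to2\theta$ example [Sutton et al., 2016]. The behavior policy moves to either of two states with equal probability, and the target policy always moves to the second. Let every reward be $1$ and let $\gamma=5/6$, so that $V^\pi=6$.

With $\Phi=(1,2)^\top$ we have $\mathbf C=5/2$, $\mathbf B=3$ and $\mathbf b_\pi=3/2$. Hence $\mathbf A_{\rm off}=0$, and no TD fixed point exists. MRetrace converges because it halves the discount. With a lookup table, the same halving makes it return $12/7$ instead of $6$.

The algorithm of Section 3 converges with both feature matrices. With the table it returns $6(1-q^K)$, where $q\approx0.31$.

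### 2.2 BIAS OF LINEAR ONE-STEP ALGORITHMS

Stack $K$ weight vectors as $\theta=(\theta^1;\dots;\theta^K)\in\mathbb R^{Km}$. Write $\phi_t^{(0)}=\phi_t$ and $\phi_t^{(1)}=\phi'_t$. A *linear one-step algorithm* has the update
$$\theta_{t+1}=\theta_t+\alpha_t\Big[r_{t+1}\sum_{i=0}^1u_i\otimes\phi^{(i)}_t-\Big(N\otimes\mathbf I+\sum_{i,j=0}^1N_{ij}\otimes\phi_t^{(i)}\phi_t^{(j)\top}\Big)\theta_t\Big] \tag{2}$$
and the output $\omega_t=\sum_kc_k\theta^k_t$.

The vector $c\in\mathbb R^K$ is fixed given $\gamma$ and $\kappa$. The coefficients $u_i\in\mathbb R^K$ and $N,N_{ij}\in\mathbb R^{K\times K}$ may be arbitrary functions of $\gamma$, $\kappa$, the action $a_t$, and the action probabilities of both policies at $s_t$ and $s'_t$. They depend on nothing else.

This form covers the state-value algorithms in Table 1, with any fixed ratios between step sizes. It also covers residual gradients, ridge penalties, Polyak-averaged target networks, and TD-MRetrace with $\mathbb E_\pi[\phi_t']$ sampled as $\rho_t\phi'_t$.

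An algorithm is *well posed* if its key matrix is nonsingular on every problem. Equivalently, its expected update always has exactly one fixed point. This is weaker than the positive definiteness proved for MRetrace. We write $\omega^*$ for the output at the fixed point.

A problem is *closed* if the column space of $\Phi$ contains $r_\pi$ and is invariant under $\mathbf P_\pi$. Lookup tables are examples. On a closed problem the TD fixed point is exactly $V^\pi$, so any error is caused by the algorithm. We define
$$\mathrm{bias}\doteq\sup\big\{\|\Phi\omega^*-V^\pi\|_\infty:\ \text{closed problems with }|R|\le1\big\}.$$

## 3 LAGUERRE MRETRACE ALGORITHM

### 3.1 STACKED MODIFIED RETRACE

Every level bootstraps from itself with the discount $x$. The first level learns from the reward, and each later level learns from a temporal difference of the preceding level:
$$\begin{aligned}
\delta^1_t&=r_{t+1}+(x\phi'_t-\phi_t)^\top\theta^1_t,\\
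\delta^k_t&=q(\phi'_t-x\phi_t)^\top\theta^{k-1}_t+(x\phi'_t-\phi_t)^\top\theta^k_t,\qquad 2\le k\le K,\\
\theta^k_{t+1}&=\theta^k_t+\alpha_t\rho_t\delta^k_t\phi_t,\qquad\quad \omega_t=(1+qx)\sum_{k=1}^K\theta^k_t .
\end{aligned} \tag{3}$$
We call (3) *Laguerre MRetrace*. Each step costs $O(Km)$ and uses a single importance ratio.

### 3.2 THE SOLVED FIXED POINT

Define
$$\beta(z)=\frac{z-x}{1-xz},\qquad F_K(z)=\frac{1+qx}{1-xz}\sum_{k=0}^{K-1}q^k\beta(z)^k .$$
Since $x+q=\gamma(1+qx)$, we have $1-q\beta(z)=(1+qx)(1-\gamma z)/(1-xz)$. Summing the geometric series gives
$$(1-\gamma z)F_K(z)=1-q^K\beta(z)^K. \tag{4}$$

**Lemma 3.1.** *Let $\mathbf G=\mathbf C^{-1}\mathbf B$. On every problem, the expected update of (3) has a unique fixed point, and $\omega^*=F_K(\mathbf G)\mathbf C^{-1}\mathbf b_\pi$. Suppose in addition that*
$$q|\beta(z)|<1\quad\text{for every eigenvalue }z\text{ of }\mathbf G. \tag{5}$$
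*Then $\theta_{\rm TD}=\mathbf A_{\rm off}^{-1}\mathbf b_\pi$ exists, and*
$$\omega^*=\big(\mathbf I-q^K\beta(\mathbf G)^K\big)\theta_{\rm TD}\longrightarrow\theta_{\rm TD}\quad\text{as }K\to\infty. \tag{6}$$
*Condition (5) holds whenever $\gamma\mathbf G$ has spectral radius below one, and in particular on closed problems.*

*Proof.* The fixed point equations are
$$(\mathbf C-x\mathbf B)\theta^1=\mathbf b_\pi,\qquad(\mathbf C-x\mathbf B)\theta^k=q(\mathbf B-x\mathbf C)\theta^{k-1}. \tag{7}$$
Lemma 4.3 below shows that $\mathbf C-x\mathbf B$ is p.d. Hence $\theta^k=(q\beta(\mathbf G))^{k-1}(\mathbf I-x\mathbf G)^{-1}\mathbf C^{-1}\mathbf b_\pi$, which gives the formula for $\omega^*$.

Because $\beta(1/\gamma)=1/q$, condition (5) excludes the eigenvalue $1/\gamma$. Thus $\mathbf A_{\rm off}$ is nonsingular, and (6) follows from (4). Finally,
$$|\beta(z)|^2=1+\frac{(1-x^2)(|z|^2-1)}{|1-xz|^2}.$$
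This is at most $1$ for $|z|\le1$. For $1<|z|<1/\gamma$ it is at most $\beta(|z|)^2<q^{-2}$. On a closed problem $\Phi\mathbf G=\mathbf P_\pi\Phi$, so all eigenvalues of $\mathbf G$ satisfy $|z|\le1$. □

### 3.3 GENERAL MRETRACE STACKS

Let $\Theta_t$ be the $m\times K$ matrix with columns $\theta_t^k$. An *MRetrace stack* is an update
$$\Theta_{t+1}=\Theta_t+\alpha_t\rho_t\phi_t\big(r_{t+1}u+W(s_t)\Theta_t^\top\phi'_t-U\Theta_t^\top\phi_t\big)^\top \tag{8}$$
with $u\in\mathbb R^K$ and $U,W(s)\in\mathbb R^{K\times K}$. It is *admissible* if one complex change of basis makes $U$ and all $W(s)$ lower triangular, so that $U$ has unit diagonal and each diagonal entry $\lambda(s)$ of $W(s)$ satisfies
$$|\lambda(s)|<1,\qquad|\lambda(s)|^2\kappa(s)\le1. \tag{9}$$

MRetrace is the case $K=1$, $u=U=1$ and $W(s)=\gamma/\max_a\rho(s,a)$. It is admissible because $1\le\kappa(s)\le\max_a\rho(s,a)$.

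Laguerre MRetrace has $u=e_1$, $U=\mathbf I+qxJ$ and $W=x\mathbf I+qJ$, where $J$ has ones just below the diagonal and zeros elsewhere. It is admissible by (1).

## 4 CONVERGENCE

**Assumption 4.1.** *The step sizes are deterministic, with $\alpha_t\in(0,1]$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

**Assumption 4.2.** *Either the transitions are independent with $s_t\sim d$, or they form one trajectory of $\mu$ and $\alpha_t$ is nonincreasing.*

We use a standard result. Consider $\theta_{t+1}=\theta_t+\alpha_t(\mathbf b_t-\mathbf A_t\theta_t)$, where $\mathbf A_t$ and $\mathbf b_t$ are fixed functions of $(s_t,a_t,s'_t)$ with stationary means $\mathbf A$ and $\mathbf b$. If $\mathbf A$ is p.d. and Assumptions 4.1 and 4.2 hold, then $\theta_t\to\mathbf A^{-1}\mathbf b$ with probability one. For independent data, see Borkar and Meyn [2000, Theorems 2.1 and 2.2]. For a trajectory, see Tsitsiklis and Van Roy [1997, Theorem 2].

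The next lemma is a second-moment form of the usual on-policy argument, in the spirit of Melo et al. [2008].

**Lemma 4.3.** *Let $\lambda:S\to\mathbb C$ satisfy (9), and let $\mathbf D_\lambda=\mathrm{diag}(\lambda)$. Then $\mathrm{Re}\,v^*\mathbf D(\mathbf I-\mathbf D_\lambda\mathbf P_\pi)v>0$ for every nonzero $v\in\mathbb C^S$.*

*Proof.* Both $s$ and $s'$ have law $d$. Expanding the square gives
$$2\,\mathrm{Re}\,v^*\mathbf D(\mathbf I-\mathbf D_\lambda\mathbf P_\pi)v=\mathbb E\big|v(s')-\overline{\lambda(s)}\rho\,v(s)\big|^2+\mathbb E\big[(1-|\lambda(s)|^2\kappa(s))|v(s)|^2\big].$$
Both terms are nonnegative. Suppose the first vanishes. Since $\mathbb E[\rho\mid s]=1$,
$$\mathbb E|v(s)|=\mathbb E|v(s')|=\mathbb E\big[|\lambda(s)||v(s)|\big].$$
As $|\lambda|<1$ and $d>0$, this forces $v=0$. □

**Theorem 4.4.** *(Convergence of MRetrace stacks.) Under Assumptions 4.1 and 4.2, on every problem, every admissible stack converges with probability one to the unique fixed point of its expected update.*

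*Proof.* The key matrix of (8) is $\mathbf A=U\otimes\mathbf C-\mathbb E[W(s)\otimes\rho\phi\phi'^\top]$. By admissibility, it is similar to a block triangular matrix with diagonal blocks $\Phi^\top\mathbf D(\mathbf I-\mathbf D_\lambda\mathbf P_\pi)\Phi$. Lemma 4.3 and the full rank of $\Phi$ show that all its eigenvalues have positive real part.

By Lyapunov's theorem, there is a real symmetric $\mathbf Q\succ0$ with $\mathbf Q\mathbf A+\mathbf A^\top\mathbf Q=\mathbf I$. The recursion for $\mathbf Q^{1/2}\theta_t$ has the p.d. key matrix $\mathbf Q^{1/2}\mathbf A\mathbf Q^{-1/2}$, so the standard result applies. □

Theorem 4.5 of Chen et al. [2023] is a special case with $K=1$. We now show what the additional levels achieve.

**Theorem 4.5.** *(Bias of Laguerre MRetrace.) The bias of (3) is at most*
$$\epsilon_K\doteq\frac{\sqrt{4K+2}\;q^K}{1-\gamma}.$$
*More generally, on any problem let $V^k=\Phi\theta^k$ be the limit of level $k$. Define the projection residuals*
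$$\varrho^1=(\mathbf I-\Pi)(r_\pi+x\mathbf P_\pi V^1),\qquad\varrho^k=(\mathbf I-\Pi)\mathbf P_\pi(xV^k+qV^{k-1})\quad(k\ge2).$$
*Then*
$$\|\Phi\omega^*-V^\pi\|_\infty\le\epsilon_K\|r_\pi\|_\infty+\sum_{k=1}^K\Big(\frac1{1-\gamma}+\epsilon_{K-k+1}\Big)\|\varrho^k\|_\infty. \tag{10}$$

*Proof.* Equations (7) can be written as
$$(\mathbf I-x\mathbf P_\pi)V^1=r_\pi-\varrho^1,\qquad(\mathbf I-x\mathbf P_\pi)V^k=q(\mathbf P_\pi-x\mathbf I)V^{k-1}-\varrho^k.$$
Solving them in order and summing gives
$$\Phi\omega^*=F_K(\mathbf P_\pi)r_\pi-\sum_{k=1}^KF_{K-k+1}(\mathbf P_\pi)\varrho^k.$$
For a power series $h(z)=\sum_jh_jz^j$, put $\|h\|_1=\sum_j|h_j|$. Since $\mathbf P_\pi$ is stochastic, $\|h(\mathbf P_\pi)\|_\infty\le\|h\|_1$. By (4), inequality (10) follows once we show, for every $K$, that
$$\|h\|_1\le\frac{\sqrt{4K+2}}{1-\gamma}\qquad\text{for }h(z)=\frac{\beta(z)^K}{1-\gamma z}.$$

On the unit circle, $|\beta|=1$ and $|\beta'|\le\frac{1+x}{1-x}\le\frac{1+\gamma}{1-\gamma}$. Hence $|h'|\le\Lambda|h|$ there, with $\Lambda=\frac{K(1+\gamma)+\gamma}{1-\gamma}$. Parseval's identity gives
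$$\sum_j|h_j|^2=\frac1{1-\gamma^2},\qquad\sum_jj^2|h_j|^2\le\frac{\Lambda^2}{1-\gamma^2}.$$
By the Cauchy–Schwarz inequality,
$$\|h\|_1^2\le\sum_{j\ge0}\frac1{1+j^2/\Lambda^2}\cdot\sum_{j\ge0}\Big(1+\frac{j^2}{\Lambda^2}\Big)|h_j|^2\le(1+2\Lambda)\frac2{1-\gamma^2}=\frac{4K+2}{(1-\gamma)^2}.$$
On a closed problem every $\varrho^k$ vanishes, which gives the bias bound. □

Under (5), the asymptotic variance stays bounded as the bias is removed.

**Corollary 4.6.** *Assume (5), independent transitions, and $\alpha_t=(t+1)^{-a}$ with $1/2<a<1$. Let $\bar\omega_t$ be the running average of the outputs of (3). Then $\sqrt t(\bar\omega_t-\omega^*)\Rightarrow\mathcal N(0,\Sigma_K)$. As $K\to\infty$, $\Sigma_K$ tends to the asymptotic covariance of off-policy least-squares TD,*
$$\mathbf A_{\rm off}^{-1}\,\mathrm{Cov}\big[\rho\,(r+(\gamma\phi'-\phi)^\top\theta_{\rm TD})\,\phi\big]\,\mathbf A_{\rm off}^{-\top}.$$

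*Proof.* Consider a linear recursion with these step sizes, bounded i.i.d. data, and a key matrix whose eigenvalues have positive real part. Its averaged iterates are asymptotically normal with covariance $\mathrm{Cov}[\mathbf A^{-1}(\mathbf b_t-\mathbf A_t\theta^*)]$ [Polyak and Juditsky, 1992]. The vector in brackets is the derivative of $\mathbf A^{-1}\mathbf b$ in the direction $(\mathbf A_t,\mathbf b_t)$.

For (3), the pair $(\mathbf A,\mathbf b)$ is linear in $(\mathbf C,\mathbf B,\mathbf b_\pi)$. Thus $\Sigma_K$ is the covariance of the derivative of $(\mathbf C,\mathbf B,\mathbf b_\pi)\mapsto\omega^*$ in the random direction $(\rho\phi\phi^\top,\rho\phi\phi'^\top,\rho r\phi)$.

By (5), some operator norm of $q\beta(\mathbf G)$ is below one. It stays bounded away from one on a complex neighborhood of $(\mathbf C,\mathbf B,\mathbf b_\pi)$. The convergence in (6) is uniform there, so Cauchy's estimates give convergence of the derivatives. Differentiating $(\mathbf C-\gamma\mathbf B)^{-1}\mathbf b_\pi$ gives the stated limit. □

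## 5 OPTIMALITY STUDIES

Let $\mathcal G_K$ be the set of real sequences $(g_k)_{k\ge0}$ satisfying a recurrence
$$\sum_{i=0}^K\chi_ig_{k+i}=0\quad\text{for all }k\ge0, \tag{11}$$
where $\chi(z)=\sum_i\chi_iz^i$ is some real monic polynomial of degree $K$ with all roots in $|z|\le x$. Define
$$E_K\doteq\min_{g\in\mathcal G_K}\sum_{k\ge0}|\gamma^k-g_k| .$$
The minimum is attained. Along a minimizing sequence, the coefficients of $\chi$ and the terms of $g$ are bounded, so a subsequence converges termwise and Fatou's lemma applies.

### 5.1 ABOUT THE LEAST POSSIBLE BIAS

**Theorem 5.1.** *(Exact minimax bias.) Let $K\ge1$.*

*(i) Every well-posed linear one-step algorithm with $K$ weight vectors has bias at least $E_K$. This remains true if the supremum defining the bias is restricted to two actions, deterministic target policies, and states with $d(s)\ge(1-1/\kappa)/3$.*

*(ii) Some admissible MRetrace stack with $K$ weight vectors has bias exactly $E_K$.*

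The lower bound uses a family of *hub problems*. Put $p=1/\kappa=x^2$. There are two actions. In every state, $\pi$ takes action 1, and $\mu$ takes it with probability $p$. The states are $0,1,\dots,n$, and $\phi(0)=0$.

Choose a substochastic $n\times n$ matrix $P$ and a positive row vector $w$ with $w\ge p\,wP$. Let $Z>0$ be the sum of the entries of $w-p\,wP$. The transitions are as follows.

- Action 1 keeps state $0$ fixed. From $i\ge1$ it follows $P$, and the missing mass goes to $0$.
- Action 2 sends every $i\ge1$ to $0$. From $0$ it moves to $j\ge1$ with probability $(w-p\,wP)_j/Z$.

With $w_0=Z/(1-p)$, the positive measure $(w_0,w)$ is invariant under $\mu$. Every state leads to $0$, which has a self-loop. The chain is therefore irreducible and aperiodic, and $d$ is proportional to $(w_0,w)$.

Define
$$H=\mathbb E[1_{a=1}\phi'\phi'^\top],\qquad Y=p^{-1/2}\,\mathbb E[1_{a=1}\phi\phi'^\top].$$
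The remaining second moments are
$$\mathbb E[\phi\phi^\top\mid a]=\mathbf C,\qquad\mathbb E[1_{a=2}\phi\phi'^\top]=0,\qquad\mathbb E[1_{a=2}\phi'\phi'^\top]=\mathbf C-H.$$
On hub problems the coefficients in (2) depend only on the action. Hence, when $\mathbf C=\mathbf I$, the key matrix of a given algorithm is
$$\mathbf L(H,Y)=L_0\otimes\mathbf I+L_1\otimes H+L_2\otimes Y+L_3\otimes Y^\top. \tag{12}$$
The real $K\times K$ matrices $L_0,\dots,L_3$ are the same for all hub problems.

**Lemma 5.2.** *Let $H=H^\top$ and $Y$ be real $m\times m$ matrices with $Y^\top Y\prec H\prec\mathbf I$. Some hub problem has these moments and $\mathbf C=\mathbf I$. Consequently, $\mathbf L(H,Y)$ is nonsingular for every well-posed algorithm.*

*Proof.* To a finite sequence $y_1,y_2,\dots$ in $\mathbb R^m$, extended by zeros, associate the triple
$$\Big(\sum_{i\ge1}y_iy_i^\top,\ \sum_{i\ge2}y_iy_i^\top,\ \sum_{i\ge1}y_iy_{i+1}^\top\Big).$$
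Finite sums of these triples form a convex cone $\mathcal C$.

Every element of $\mathcal C$ with nonsingular first component is the triple $(\mathbf C,H,Y)$ of a hub problem. Use one directed path for each sequence, and let $P$ move one step along each path. Give the $i$-th state of a path the weight $p^{i-1}$ and the feature $y_i/\sqrt{d_i}$, where $d_i$ is its stationary probability. Since $d_{i+1}=pd_i$, the three moments are the required sums.

Now let $Y^\top Y\prec H\prec\mathbf I$, so that $\|Y\|<1$. Take the infinite sequences

- $v,\,Y^\top v,\,(Y^\top)^2v,\dots$ for each column $v$ of $(\mathbf I-H)^{1/2}$;
- $0,\,v,\,Y^\top v,\dots$ for each column $v$ of $(H-Y^\top Y)^{1/2}$.

Because $\sum_{i\ge0}(Y^\top)^i(\mathbf I-Y^\top Y)Y^i=\mathbf I$, their triples sum to $(\mathbf I,H,Y)$. Truncation shows that this triple lies in the closure of $\mathcal C$.

Multiplying all vectors by $\mathbf C^{1/2}$ shows that the closure contains the set
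$$\{(\mathbf C,H,Y):\mathbf C\succ0,\ Y^\top\mathbf C^{-1}Y\prec H\prec\mathbf C\}.$$
This set is open among triples with $\mathbf C$ and $H$ symmetric. A finite-dimensional convex set contains the interior of its closure, so $\mathcal C$ contains this set. □

The next lemma turns nonsingularity into a bound that does not depend on the number of features.

**Lemma 5.3.** *Fix a well-posed algorithm and $\eta\in(0,1/2)$. There is $\sigma>0$ such that $\|\mathbf L(H,Y)^{-1}\|\le1/\sigma$, in every dimension $m$, whenever*
$$Y^\top Y+\eta\mathbf I\preceq H\preceq(1-\eta)\mathbf I. \tag{13}$$

*Proof.* In each dimension, (13) defines a compact set. Let $\sigma$ be the least singular value of $\mathbf L(H,Y)$ over these sets in dimensions $1,\dots,K$. It is positive by Lemma 5.2.

Take any $m$, any pair satisfying (13), and a nonzero $v=(v^1;\dots;v^K)\in\mathbb R^{Km}$. Let the columns of $O$ be an orthonormal basis of the span of $v^1,\dots,v^K$. There are at most $K$ columns, and $v=(\mathbf I\otimes O)\hat v$ with $\|\hat v\|=\|v\|$.

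The pair $(O^\top HO,O^\top YO)$ satisfies (13), because $O^\top Y^\top OO^\top YO\preceq O^\top Y^\top YO$. Therefore
$$\|\mathbf L(H,Y)v\|\ge\|(\mathbf I\otimes O^\top)\mathbf L(H,Y)v\|=\|\mathbf L(O^\top HO,O^\top YO)\hat v\|\ge\sigma\|v\|.\qquad\square$$

*Proof of Theorem 5.1.* For (i), fix a well-posed algorithm and $\tau\in(p,1)$.

*Step 1: a family of closed problems.* Take the hub problem with
$$P_{i,i+1}=\tau\ \ (1\le i<n),\qquad P_{11}=\frac{1-\tau}2,\qquad w_i=p^{i-1},\qquad\phi(i)=\frac{e_i}{\sqrt{d_i}},$$
and all other entries of $P$ zero. Fix $\ell<n$ and $r_1,\dots,r_\ell\in[-1,1]$. Pay $r_i$ when action 1 moves from $i$ to $i+1$ with $1\le i\le\ell$, and pay nothing otherwise.

The features span the functions that vanish at $0$. Under $\pi$, state $0$ is absorbing and has no reward. The problem is therefore closed. Its Bellman equation gives
$$V^\pi(1)=\sum_{k<\ell}\gamma_k^{(\tau)}r_{k+1},\qquad\gamma^{(\tau)}_k\doteq\frac{\tau(\gamma\tau)^k}{1-\gamma(1-\tau)/2}\le\gamma^k. \tag{14}$$
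Also $Z\le1+(1-\tau)p/(1-p)\le2$. The total mass of $(w_0,w)$ is thus at most $3/(1-p)$, so $d_1\ge(1-p)/3$.

Here $\mathbf C=\mathbf I$ and $H=\mathrm{diag}(p(1-\tau)/2,\tau,\dots,\tau)$. Moreover $Y_{ij}=\sqrt{pd_i/d_j}\,P_{ij}$, so $Y_{i,i+1}=\tau$ and the only other nonzero entry is $Y_{11}$.

The row sums of $P$ are at most $(1+\tau)/2$. For $v_i=\sqrt{d_i}f_i$, the Cauchy–Schwarz inequality gives
$$\|Yv\|^2=p\sum_id_i(Pf)_i^2\le\frac{1+\tau}2\,p\sum_{i,j}d_iP_{ij}f_j^2=\frac{1+\tau}2\,v^\top Hv.$$
Thus (13) holds for all $n$, with $\eta=p(1-\tau)^2/4$.

*Step 2: the prediction at state 1.* Define row vectors $\xi_i^{(n)}\in\mathbb R^{1\times K}$ by
$$(c\otimes e_1)^\top\mathbf L(H,Y)^{-1}=\sum_{i=1}^n\xi_i^{(n)}\otimes e_i^\top.$$
They do not depend on the rewards. Lemma 5.3 gives $\sum_i\|\xi_i^{(n)}\|^2\le\|c\|^2/\sigma^2$. Along a subsequence of $n$, they therefore converge termwise to a bounded sequence $(\xi_i)_{i\ge1}$.

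Multiply the definition by (12), read off block $j$, and pass to the limit. This yields
$$\tau\xi_{j-1}L_2+\xi_j(L_0+\tau L_1)+\tau\xi_{j+1}L_3=0\qquad(j\ge2). \tag{15}$$

Let $b_0=p\tau u_0$ and $b_1=\sqrt p\,\tau u_1$, with $u_0,u_1$ evaluated at action 1. The mean of the reward term in (2) is
$$\sum_{i\le\ell}\sqrt{d_i}\,r_i\,(b_0\otimes e_i+b_1\otimes e_{i+1}).$$
Since $\sqrt{d_{k+1}/d_1}=x^k$, along the subsequence we have
$$\phi(1)^\top\omega^*\longrightarrow\sum_{k<\ell}g_kr_{k+1},\qquad g_k\doteq x^k(\xi_{k+1}b_0+\xi_{k+2}b_1). \tag{16}$$

*Step 3: $g$ belongs to $\mathcal G_K$.* For $t\in[0,1]$, put
$$M_t(z)=t\tau L_3+z(L_0+\tau L_1)+t\tau z^2L_2 .$$
Let $|z|=1$. Apply Lemma 5.2 with $m=2$, $H=\tau\mathbf I$, and $Y$ equal to $t\tau$ times a rotation with eigenvalue $z$. Restricting (12) to the corresponding complex eigenvector shows that $z^{-1}M_t(z)$ is nonsingular.

By the argument principle, the number of zeros of $\det M_t$ in the open unit disc does not depend on $t$. At $t=0$ it is $K$. Since $\det M_1$ is real and has degree at most $2K$,
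$$\det M_1(z)=\Delta(z)\prod_{j=1}^K(1-\zeta_jz).$$
Here $\Delta$ has degree $K$ and all its zeros lie in the open unit disc. The numbers $\zeta_j$ satisfy $|\zeta_j|<1$, may be zero, and are closed under conjugation.

The series $\Xi(z)=\sum_{k\ge0}\xi_{k+1}z^k$ is analytic in the open unit disc. By (15), $\Xi M_1$ is a polynomial of degree at most one. Multiplying by the adjugate of $M_1$ shows that $\Xi\det M_1$ is a polynomial of degree at most $2K-1$. Each of its entries is divisible by $\Delta$, because $\Xi$ is analytic at the zeros of $\Delta$.

Hence $\Xi(z)\prod_j(1-\zeta_jz)$ is a polynomial of degree at most $K-1$. Comparing coefficients of $z^{K+k}$ for $k\ge0$ shows that $(\xi_{k+1})_{k\ge0}$ satisfies the recurrence with characteristic polynomial $\prod_j(z-\zeta_j)$. It follows that $g$ satisfies (11) with $\chi(z)=\prod_j(z-x\zeta_j)$.

*Step 4: choice of rewards.* Take $r_{k+1}=\mathrm{sign}(\gamma_k^{(\tau)}-g_k)$. Use (14) and (16), and then let $\ell\to\infty$. We obtain
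$$\mathrm{bias}\ge\sum_{k\ge0}|\gamma_k^{(\tau)}-g_k|\ge E_K-\sum_{k\ge0}|\gamma^k-\gamma_k^{(\tau)}|.$$
The last sum tends to zero as $\tau\to1$, by dominated convergence. This proves (i).

For (ii), let $g$ attain $E_K$. Let $W$ be the companion matrix of its recurrence, so that $W$ maps $(g_k,\dots,g_{k+K-1})^\top$ to $(g_{k+1},\dots,g_{k+K})^\top$. Put $u=(g_0,\dots,g_{K-1})^\top$, $U=\mathbf I$ and $c=e_1$. Then $c^\top W^ku=g_k$. The eigenvalues of $W$ have modulus at most $x$, so its Schur form shows that the stack is admissible.

On a closed problem, all $K$ components of $\mathbf V=\sum_k(W^ku)\otimes(\mathbf P_\pi^kr_\pi)$ lie in the column space of $\Phi$. They satisfy $\mathbf V=u\otimes r_\pi+(W\otimes\mathbf P_\pi)\mathbf V$, so they give the unique fixed point. The output is $\sum_kg_k\mathbf P_\pi^kr_\pi$, whose distance from $V^\pi$ is at most $E_K$ when $|R|\le1$. Equality of the bias follows from (i). □

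### 5.2 ABOUT THE EXACT ORDER

**Theorem 5.4.** *(Optimality of Laguerre MRetrace.) For every $K\ge1$,*
$$\frac{q^K}{1-\gamma^2}\le E_K\le\frac{\sqrt{4K+2}\;q^K}{1-\gamma}.$$
*Moreover, $E_K\ge c_0\sqrt K\,q^K$ for some $c_0>0$ depending only on $\gamma$ and $\kappa$. Hence the bias of (3) is within a factor independent of $K$ of the least possible bias.*

*Proof.* The upper bound follows from Theorems 4.5 and 5.1(i). Below, all constants depend only on $\gamma$ and $\kappa$.

Let $g$ attain $E_K$, and let $\lambda_1,\dots,\lambda_K$ be the roots of its polynomial $\chi$. Put
$$\mathcal B(z)=\prod_{j=1}^K\frac{z-\lambda_j}{1-\bar\lambda_jz},$$
which has modulus one on the unit circle. Let $f$ be analytic near the closed unit disc, and write $h=f\mathcal B=\sum_kh_kz^k$. Then $h/\chi$ is also analytic near the closed disc. Since $g$ is summable, (11) gives $\sum_kh_kg_k=0$. Therefore
$$|f(\gamma)\mathcal B(\gamma)|=\Big|\sum_kh_k(\gamma^k-g_k)\Big|\le E_K\sup_k|h_k|. \tag{17}$$

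Expanding around $\lambda=x$ gives the identity
$$|\gamma-\lambda|^2-q^2|1-\gamma\lambda|^2=2(\gamma-x)(1-q\gamma)(x-\mathrm{Re}\,\lambda)+(1-q^2\gamma^2)|\lambda-x|^2 .$$
Both terms on the right are nonnegative for $|\lambda|\le x$. Thus, for some $c_1>0$,
$$|\mathcal B(\gamma)|\ge q^Ke^{c_1\mathcal D},\qquad\mathcal D\doteq\sum_j|\lambda_j-x|^2. \tag{18}$$

First take $f(z)=(1-\gamma^2)/(1-\gamma z)^2$. Its mean modulus on the circle is one, so $|h_k|\le1$. Equations (17) and (18) give
$$E_K\ge\frac{q^Ke^{c_1\mathcal D}}{1-\gamma^2}.$$
This proves the first lower bound. It also proves the second when $\mathcal D\ge K^{1/4}$.

Suppose now that $\mathcal D<K^{1/4}$. Then $\sum_j|\lambda_j-x|\le K^{5/8}$. Write $\mathcal B(e^{it})=e^{i\psi(t)}$, so that
$$\psi'(t)=\sum_j\frac{1-|\lambda_j|^2}{|e^{it}-\lambda_j|^2}.$$
The $t$-derivative of each summand is uniformly Lipschitz in $\lambda_j$ on $|\lambda_j|\le x$. At $\lambda_j=x$ it equals $-2x(1-x^2)\sin t/|e^{it}-x|^4$. Hence there are $c_2,c_3>0$ with
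$$|\psi''(t)|\ge c_2K|\sin t|\quad\text{whenever}\quad|\sin t|\ge\delta\doteq c_3K^{-3/8}.$$

Take $f(z)=1-z^2$. Then $h_k$ is the mean over one period of $(1-e^{2it})e^{i(\psi(t)-kt)}$, and $|1-e^{2it}|=2|\sin t|$. The set $|\sin t|<\delta$ contributes $O(\delta^2)=O(K^{-3/4})$.

Cover the rest by the sets $y\le|\sin t|<2y$, for $y=\delta,2\delta,4\delta,\dots$ with $y\le1$. Each consists of at most four intervals of length $O(y)$. We use van der Corput's lemma [Stein, 1993, Chapter VIII, §1.2]: if a smooth real phase $\varphi$ has $|\varphi''|\ge\Lambda>0$ on an interval, then every smooth amplitude $a$ satisfies, on that interval,
$$\Big|\int a\,e^{i\varphi}\Big|\le8\Lambda^{-1/2}\Big(\sup|a|+\int|a'|\Big).$$
Each set therefore contributes $O(y/\sqrt{Ky})=O(\sqrt{y/K})$, uniformly in $k$. Summing over $y$ gives $\sup_k|h_k|=O(K^{-1/2})$. Now (17) and (18) give $E_K\ge c_0\sqrt Kq^K$. □

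In particular $E_K>0$. When $\gamma^2\kappa>1$, no algorithm of the form (2) is both unbiased and well posed, however many weight vectors it uses.

### 5.3 ABOUT THE SIZE OF THE GAIN

For $z\in(x,1]$,
$$\frac{z\beta'(z)}{\beta(z)}=\frac{1-x^2}{1+x^2-x(z+1/z)}\ge\frac{1+x}{1-x}.$$
Integrating against $dz/z$ from $\gamma$ to $1$, and using $\beta(\gamma)=q$, gives
$$q\le\gamma^{(\sqrt\kappa+1)/(\sqrt\kappa-1)}.$$
In exponential rate, one level of (3) is therefore worth at least $(\sqrt\kappa+1)/(\sqrt\kappa-1)$ levels of fixed-horizon or chained TD.

For example, let $\gamma=0.99$, and let the behavior follow a deterministic target with probability $0.9$. Then $q\approx0.680$, and values can be as large as $100$. The formulas above give the following figures.

- MRetrace has bias above $90$.
- Fixed-horizon TD needs $459$ weight vectors to bring the bias below $1$.
- Laguerre MRetrace needs at most $18$.
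- Every well-posed linear one-step algorithm needs at least $11$.

## 6 CONCLUSIONS AND FUTURE WORK

Laguerre MRetrace keeps the convergence guarantee of MRetrace and reduces its bias to order $\sqrt Kq^K$. No well-posed linear one-step algorithm has a smaller order. For every $K$, an MRetrace stack attains the exact optimum, so gradient corrections cannot lower the worst-case bias under this guarantee.

The results concern prediction, and the lower bound concerns algorithms of the form (2). Open questions include: (i) the least bias with eligibility traces, time-varying coefficients or nonlinear updates; (ii) the least bias for each individual stochastic target policy; (iii) finite-sample rules for choosing $K$.

## References

P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. In *ICML*, 2023.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

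V. S. Borkar and S. P. Meyn. The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38(2), 2000.

A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

X. Chen et al. Modified Retrace for off-policy temporal difference learning. In *UAI*, 2023. Theorem numbers refer to the submitted version.

X. Chen, Y. Shen, S. Yang, C. Li, G. Yang, and W. Wang. Behavior-induced mirror-prox temporal-difference learning for faster off-policy prediction. arXiv:2605.28849, 2026.

K. De Asis, A. Chan, S. Pitis, R. S. Sutton, and D. Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. In *AAAI*, 2020.

R. B. Diddigi, C. Kamanchi, and S. Bhatnagar. A convergent off-policy temporal difference algorithm. In *ECAI*, 2020.

D. M. Girard. The behavior of the norm of an automorphism of the unit disk. *Pacific Journal of Mathematics*, 47, 1973.

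J. Z. Kolter. The fixed points of off-policy TD. In *NeurIPS*, 2011.

H.-D. Lim and D. Lee. Analysis of multi-step off-policy methods with linear function approximation. arXiv:2502.08941, 2025.

G. Manek and J. Z. Kolter. The pitfalls of regularization in off-policy TD learning. In *NeurIPS*, 2022.

F. S. Melo, S. P. Meyn, and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. In *ICML*, 2008.

M. Overmars, J. Goseling, and R. Boucherie. Convergence of off-policy TD(0) with linear function approximation for reversible Markov chains. arXiv:2510.25514, 2025.

J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4), 1992.

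J. Romoff et al. Separating value functions across time-scales. In *ICML*, 2019.

S. Schmitt, J. Shawe-Taylor, and H. van Hasselt. Chaining value functions for off-policy learning. In *AAAI*, 2022.

E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

R. S. Sutton, C. Szepesvári, and H. R. Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. In *NeurIPS*, 2008.

R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In *ICML*, 2009.

R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.

Y. Tang, M. Rowland, R. Munos, and M. Valko. Taylor expansion of discount factors. In *ICML*, 2021.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

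B. Wahlberg. System identification using Laguerre models. *IEEE Transactions on Automatic Control*, 36(5), 1991.

J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

S. Zhang, H. Yao, and S. Whiteson. Breaking the deadly triad with a target network. In *ICML*, 2021.
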